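# Gluing stable networks: complete and local free parametrizations of strictly causal nonlinear interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks $u=My+d$ of $C^1$, strictly causal nonlinear operators with uniformly bounded coupling and fading memory. We ask how many of the networks with incremental $L_2$ gain at most $\gamma$, from $d$ to $y$, a free parametrization can reach. Our main tool is a monotonicity theorem: damping preserves a gain bound of the linearized network whenever neighboring damping rates have a ratio close to one. The permitted ratio does not depend on the graph or its size. It follows that, on every graph, pieces of different nonlinear networks with gain at most $\gamma$ can be glued across a buffer of width $O(\log(1/\varepsilon))$, with resulting gain at most $(1+\varepsilon)\gamma$. This order is optimal in the worst case, and gluing can fail with direct feedthrough. We then construct a continuous free parametrization whose range is exactly the set of networks in our class with gain below a prescribed bound. A local version loses a factor $1+\varepsilon$. Among parametrizations that leave feasible networks unchanged, we bound the best radius above and below by one graph invariant. The radius is $\Theta(\varepsilon^{-1/2})$ on planar graphs of large diameter and $O(\varepsilon^{-1/2}\log N)$ on all graphs with $N$ nodes. The maps use gain tests on neighborhoods and are not closed-form.

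## I. Introduction

Learning a model or a controller for a large interconnected system is much easier when stability need not be imposed as a constraint. Massai, Saccani, Furieri and Ferrari-Trecate [1] therefore asked for a *free parametrization* of the set $\Phi_\gamma$ of all choices of sub-operators whose interconnection has incremental $L_2$ gain at most $\gamma$. Their construction is local, since each node needs only nearby data. As they point out, it reaches only part of $\Phi_\gamma$.

Sharper matrix estimates cannot recover the missing part. A certificate that uses only upper bounds on the gains of the sub-operators remains valid when one of them is switched off. A stable network need not survive this, because one part may be stabilizing another.

For the same reason, a better local stability test does not by itself give a better parametrization. A test may reject a candidate, whereas a parametrization must always return a stable network. It has to repair the candidate where the test fails. That repair may destabilize the adjacent region, which then needs a repair of its own. We show that, for strictly causal sub-operators with fading memory, these successive corrections can be made to decay geometrically on any graph.

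*Related works.* The parametrization in [1] combines compositional dissipativity [2] with freely parametrized sub-operators such as Recurrent Equilibrium Networks (RENs) [3]. It was extended to more general input and output channels in [4] and to plug-and-play operation in [5]. The latter offers a choice between a neighbor-based rule and one that can reduce conservatism by using global information. All these rules constrain the local gains. The conservatism of certificates that see limited information is studied in [6] through indistinguishable pairs of systems, an argument we also use. Langbort and D'Andrea [7] pass from periodic linear networks to networks with a boundary under a spatial symmetry assumption.

Several ingredients come from elsewhere. Uniform damping is the classical exponential weighting of input-output theory [8]. Graded damping is the idea behind sponge layers in wave computations [9]. Deforming a map to its linearization by rescaling is standard in topology [10]. Our commutator identities are forms of the IMS localization formula [11]. Local estimates for lower norms of band operators appear in [12], [13]. Sako [14] proved that operator norms localize exactly on bounded-geometry spaces with Yu's property A, and Elek [15] related that property to local verification. Lemmas 3 and 4 below are quantitative finite versions of these localization ideas. The new step is to pass from local tests to a local repair.

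*Contributions.* We use the interconnection of [1], in which the exogenous input enters every input port and all outputs are performance outputs. The sub-operators are $C^1$ and strictly causal, start from an equilibrium, and obey a uniform memory bound. The absolute coupling is bounded. Under these assumptions we prove the following.

1. Nonuniform damping with a bounded, size-independent ratio between neighbors preserves the gain bound of the linearized network (Theorem 1).
2. Stable nonlinear networks can be cut and glued on every graph, with a buffer that is logarithmic in the inverse loss (Theorem 2). The logarithm is necessary, and strict causality cannot be dropped (Propositions 2 and 3).
3. There is a continuous local free parametrization with small loss (Theorem 3). Its global version reaches exactly the networks with gain below the bound (Corollary 1).
4. For parametrizations that fix feasible networks, a single graph invariant bounds the optimal radius on both sides (Theorem 4).

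### Notation

The Euclidean norm is $|\cdot|$, and $\|v\|_T^2=\sum_{t=0}^T|v(t)|^2$. The symbol $\|\cdot\|$ denotes the $\ell_2$ norm or the induced operator norm. We write $x_+=\max\{x,0\}$ and $\operatorname{sat}(x)=\min\{1,x_+\}$. The closed ball of radius $r$ about a node $c$ is $B_r(c)$, and radii are positive integers.

For a matrix $A$ partitioned by nodes, $\operatorname{abs}(A)$ is the matrix of the block norms $\|A_{ij}\|$. We often use that $\operatorname{abs}(A)\le C$ entrywise implies $\|A\|\le\|C\|$.

## II. Preliminaries

A *sub-operator* is the input-output map of a system

$$x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t)),\qquad x(0)=0, \tag{1}$$

where $f$ and $h$ are $C^1$, $f(0,0)=0$ and $h(0)=0$. The state dimension is arbitrary. The *Jacobian* $J(u)$ along an input sequence $u$ has blocks $J_{ts}=\partial y(t)/\partial u(s)$. These vanish for $s\ge t$.

**Definition 1 (Memory).** A strictly lower triangular block matrix $J$ has *memory at most $L$* if

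$$\sum_{k\ge1}k^2\sup_t\|J_{t+k,t}\|\le L. \tag{2}$$

The class $\mathcal S_L$ consists of the sub-operators all of whose Jacobians have memory at most $L$.

Summing over diagonals shows that the three matrices with blocks $J_{ts}$, $(t-s)J_{ts}$ and $(t-s)^2J_{ts}$ then have norm at most $L$.

**Definition 2 (Incremental gain).** A causal operator $d\mapsto y$ has *gain at most $\gamma$* if $\|y-\hat y\|_T\le\gamma\|d-\hat d\|_T$ for all $T$ and all inputs $d,\hat d$.

**Remark 1.** Suppose that (1) has an incremental storage function $V\ge0$ with $V(x,x)=0$ and

$$V(t+1)\le\beta^2V(t)+g^2|\Delta u(t)|^2-|\Delta y(t)|^2,\qquad 0<\beta<1.$$

Perturbing one input sample gives $\|J_{t+k,t}\|\le g\beta^k$, so (2) holds with $L=2g/(1-\beta)^3$. This covers strictly causal RENs with smooth activation, an equilibrium at the origin, and a prescribed gain and rate [3].

## III. Setting, Models, and Problem formulation

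Let $G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes. Node $i$ carries a sub-operator $\Sigma_i\in\mathcal S_L$ with given port dimensions, and

$$y_i=\Sigma_i(u_i),\qquad u=My+d. \tag{3}$$

The matrix $M$ is fixed, and $M_{ij}=0$ unless $i=j$ or $\{i,j\}\in\mathcal E$. It need not be symmetric. Strict causality makes (3) well posed.

We call the tuple $\Sigma=(\Sigma_i)_i$ a *network* and write $\mathcal S$ for the product set of all networks. Let

$$\Phi_\gamma=\{\Sigma\in\mathcal S:\ \text{the map } d\mapsto y \text{ in (3) has gain at most }\gamma\}.$$

Throughout we assume

$$\|\operatorname{abs}(M)\|\le1,\qquad \gamma\ge1,\qquad L\ge1. \tag{4}$$

This can be arranged by multiplying all outputs by a large constant and dividing $M$ by it. The first inequality holds if the row and column sums of $\operatorname{abs}(M)$ are at most one. No bound on the degrees is assumed.

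**Definition 3.** A *free parametrization* is a map $\Psi$ from all of $\mathcal S$, possibly with additional unconstrained real parameters, into a set of networks with a prescribed gain bound. A map $\Psi:\mathcal S\to\mathcal S$

- has *radius $R$* if $\Psi(\Sigma)_i$ depends only on the $\Sigma_j$ with $j\in B_R(i)$;
- is *direct with loss $\varepsilon$* if it maps $\mathcal S$ into $\Phi_{(1+\varepsilon)\gamma}$ and fixes every element of $\Phi_\gamma$.

As in [1], Euclidean parameters are obtained by composing $\Psi$ with any maps $\psi_i:\mathbb R^{q_i}\to\mathcal S_L$. A direct parametrization then reaches every network in $\Phi_\gamma$ that can be built from the chosen local models.

We call $\Psi$ *continuous* if each output sample of $\Psi(\Sigma)$, for each fixed $d$, depends continuously on the parameters. Here the distance between two networks is $\sup_u\|J(u)-\hat J(u)\|$, where $J(u)=\operatorname{blkdiag}(J_i(u_i))$.

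**Problem 1.** Can a continuous free parametrization reach every network whose gain is below a prescribed bound? What radius is needed to come within a factor $1+\varepsilon$ of this?

**Example 1.** Let $M=\frac12\begin{bmatrix}1&1\\-1&-1\end{bmatrix}$ and $y_i(t+1)=3u_i(t)$. Since $M^2=0$, we have $y(t)=3d(t-1)+9Md(t-2)$, so the gain is at most $12$. Switching off node 2 leaves a pole at $3/2$. Thus no certificate based only on local gains accepts this network, whatever the prescribed bound. The example also shows that damping a single node can destroy stability.

## IV. Main results

Fix $\varepsilon\in(0,1]$ and put

$$\kappa=\frac1{50\gamma^2L^2},\qquad \delta=\frac{\varepsilon}{30\gamma L},\qquad W=\Big\lceil\frac2\kappa\log\frac1\delta\Big\rceil. \tag{5}$$

None of these numbers depends on $G$, $N$, $M$ or the dimensions of the sub-operators.

### A. Tapered damping

Call $J=\operatorname{blkdiag}(J_1,\dots,J_N)$ *admissible* if each $J_i$ has memory at most $L$. For $S\subseteq\mathcal N$, let $g_S^T(J)$ be the least $g\ge0$ such that

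$$\|Jv\|_{T'+1}\le g\,\|v-MJv\|_{T'} \tag{6}$$

for all $T'\le T$ and all signals $v$ that vanish outside $S$. Put $g_S=\sup_Tg_S^T\in[0,\infty]$. This quantity depends only on the $J_i$ and the block columns of $M$ with index in $S$. Clearly $g_S\le g_{\mathcal N}$.

When a horizon $T$ is fixed, inputs live on $[0,T]$ and outputs on $[0,T+1]$. The action of $M$ then includes dropping the last sample.

For rates $a=(a_i)_i$ with $a_i\ge0$, define the *damped* matrix $J^a$ by

$$(J_i^a)_{ts}=e^{-a_i(t-s)}(J_i)_{ts}.$$

It is again admissible. A scalar rate means the same rate at every node.

**Lemma 1.**

(a) The gain of a network equals $\sup_u g_{\mathcal N}(J(u))$.

(b) For admissible $J,\tilde J$,
$$\Big|\frac1{1+g_S(J)}-\frac1{1+g_S(\tilde J)}\Big|\le\|J-\tilde J\|.$$

(c) For a scalar $\theta\ge0$, $g_S(J^\theta)\le e^{-\theta}g_S(J)$.

Parts (b) and (c) also hold for each $g_S^T$.

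*Proof.* (a) On $[0,T]$, the map $u\mapsto d=u-M\Sigma(u)$ is triangular with identity diagonal, so it is a $C^1$ diffeomorphism. The output on $[0,T+1]$ is therefore a $C^1$ function of $d$ on $[0,T]$, with derivative $J(u)(I-MJ(u))^{-1}$. Its Lipschitz constant is the supremum of the norm of this derivative, and every $u$ occurs.

(b) Put $g=g_S(J)$ and $e=(1+g)\|J-\tilde J\|$. We bound $1/(1+g_S(\tilde J))$ from below, and may assume that $g<\infty$ and $e<1$. Let $\tilde y=\tilde Jv$ and $\tilde d=v-M\tilde y$. By (6),

$$\|\tilde y\|\le g\|\tilde d\|+e\|v\|\le(g+e)\|\tilde d\|+e\|\tilde y\|. \tag{7}$$

Hence $1+g_S(\tilde J)\le(1+g)/(1-e)$, which is one of the two inequalities. The other follows by symmetry.

(c) Let $g=g_S(J)<\infty$, $y=J^\theta v$ and $d=v-My$. The matrix $J$ maps the signal $e^{\theta t}v(t)$ to $e^{\theta t}y(t)$. By (6), the sequence

$$e^{2\theta t}\big(g^2|d(t)|^2-e^{2\theta}|y(t+1)|^2\big)$$

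has nonnegative partial sums. Summation by parts shows that this remains true after multiplication by the nonincreasing weights $e^{-2\theta t}$. This is the claim. The argument at horizon $T$ uses only horizons up to $T$. ∎

Example 1 shows that damping can be harmful when the rates differ. The next theorem shows that they may nevertheless vary exponentially across the network.

**Theorem 1 (Tapered damping).** *Assume (4). Let $J$ be admissible, and suppose that $g_S(J)\le\gamma$. If the rates $a_i>0$ satisfy*

$$a_i\le e^{\kappa}a_j\quad\text{for all neighbors } i,j, \tag{8}$$

*then $g_S(J^a)\le\gamma$.*

*Proof.* We show by induction on $T$ that $g_S^T(J^{\tau a})\le\gamma$ for all $\tau\ge0$. Fix $T$, and assume the claim for all smaller horizons, if any. On the finite-dimensional space of inputs supported in $S\times[0,T]$, define a symmetric matrix $Q_\tau$ by

$$\langle v,Q_\tau v\rangle=\|v-MJ^{\tau a}v\|^2-\gamma^{-2}\|J^{\tau a}v\|^2.$$

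We know that $Q_0\succeq0$, and must prove that $Q_\tau\succeq0$ for all $\tau\geq 0$. It suffices to prove

$$Q_\tau\succeq0,\quad Q_\tau v=0,\quad v\ne0\quad\Longrightarrow\quad\langle v,\dot Q_\tau v\rangle>0. \tag{9}$$

Indeed, if $Q_\tau\succeq0$, then (9) gives $\dot Q_\tau+cQ_\tau\succ0$ for large $c$. Hence $Q_{\tau+h}\succ0$ for small $h>0$. Since semidefiniteness is a closed condition, it then persists for all $\tau$.

To prove (9), rename $J^{\tau a}$ as $J$ and drop the subscript $\tau$. The induction hypothesis and $Q\succeq0$ give $g_S^T(J)\le\gamma$. Let $\chi$ multiply the signals at node $i$ by $\chi_i=\sqrt{a_i}$. It commutes with $J$. Put $w=\chi v$, and normalize so that $\|w\|=1$. By (8),

$$e^{-\kappa}\le\chi_i/\chi_j\le e^{\kappa}\quad\text{whenever }\operatorname{dist}(i,j)\le2. \tag{10}$$

*Step 1: $w$ is almost a worst-case signal.* Off the diagonal, $\operatorname{abs}(Q)$ is bounded entrywise by

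$$L\operatorname{abs}(M)+L\operatorname{abs}(M)^\top+L^2\operatorname{abs}(M)^\top\operatorname{abs}(M).$$

This matrix has norm at most $3L^2$ and vanishes beyond distance two. Since $Qv=0$, we have $\langle\chi w,Q\chi^{-1}w\rangle=0$. Subtracting this and symmetrizing gives

$$\begin{aligned}\langle w,Qw\rangle&=\sum_{i,j}\Big(1-\frac{\chi_i}{2\chi_j}-\frac{\chi_j}{2\chi_i}\Big)\langle w_i,Q_{ij}w_j\rangle\\&\le3L^2(\cosh\kappa-1)\le2\kappa^2L^2.\end{aligned} \tag{11}$$

*Step 2: uniform damping strictly helps at $w$.* Let $J'$ have blocks $(t-s)J_{ts}$, and put

$$P=M^\top(I-MJ)+\gamma^{-2}J.$$

For a scalar $\theta\ge0$, define

$$y_\theta=J^\theta w,\qquad d_\theta=w-My_\theta,\qquad \varphi(\theta)=\|e^{-\theta}d_\theta\|^2-\gamma^{-2}\|y_\theta\|^2.$$

Lemma 1(c) gives $\varphi\ge0$. Also,

$$\varphi(0)=\langle w,Qw\rangle,\qquad \varphi'(0)=-2\|d_0\|^2+2\langle Pw,J'w\rangle.$$

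By (2), the vector $y_\theta$ and its first two derivatives have norm at most $L$. So $e^{-\theta}d_\theta$ and its first two derivatives have norms at most $2L$, $3L$ and $5L$. Since $\gamma\ge1$, it follows that

$$\varphi''\le18L^2+20L^2+2L^2=40L^2.$$

Together with (11), this gives $0\le2\kappa^2L^2+\theta\varphi'(0)+20L^2\theta^2$. Taking $\theta=\kappa/3$ yields $\varphi'(0)\ge-13\kappa L^2$. Moreover, $1=\|w\|\le\|d_0\|+\|y_0\|\le2\gamma\|d_0\|$. Therefore

$$2\langle Pw,J'w\rangle\ge\frac1{2\gamma^2}-13\kappa L^2. \tag{12}$$

*Step 3: tapered damping at $v$ is close to uniform damping at $w$.* The derivative of the damped matrix with respect to $\tau$ is $-\chi^2J'$. Hence

$$\langle v,\dot Qv\rangle=2\langle Pv,\chi^2J'v\rangle=2\langle\chi P\chi^{-1}w,J'w\rangle.$$

Off the diagonal, $\operatorname{abs}(P)$ is bounded by $\operatorname{abs}(M)^\top+L\operatorname{abs}(M)^\top\operatorname{abs}(M)$. Thus (10) gives

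$$\|\chi P\chi^{-1}-P\|\le2L(e^\kappa-1)\le4\kappa L.$$

Using $\|J'\|\le L$, (12) and (5), we obtain

$$\langle v,\dot Qv\rangle\ge\frac1{2\gamma^2}-21\kappa L^2=\frac{4}{50\gamma^2}>0.$$

This proves (9). ∎

**Remark 2.** Suppose each sub-operator is either linear or of the one-step form $y_i(t+1)=f_i(u_i(t))$. Multiplying its state update by $e^{-a_i}$ then produces exactly the damped Jacobians. For such networks, Theorem 1 says that tapered damping preserves $\Phi_\gamma$ with no loss at all.

### B. Gluing nonlinear networks

For a general nonlinear sub-operator, damping changes the internal trajectory, and with it the Jacobian. We avoid this by first deforming the sub-operator into its linearization. For $\zeta\in(0,1]$, put

$$f^\zeta(x,u)=\zeta^{-1}f(\zeta x,\zeta u),\qquad h^\zeta(x)=\zeta^{-1}h(\zeta x).$$

Let $f^0,h^0$ be the linearizations at the origin. Given a sub-operator $\Sigma_i$ with realization $(f,h)$ and a rate $a_i\ge0$, define $\Sigma_i^{[a_i]}$ by

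$$\begin{gathered}x(t+1)=\lambda f^\zeta(x(t),u(t)),\qquad y(t)=h^\zeta(x(t)),\\ \zeta=\operatorname{sat}\Big(2-\frac{a_i}\delta\Big),\qquad \lambda=\operatorname{sat}\Big(\frac{e^{-a_i}-\delta}{1-3\delta}\Big).\end{gathered} \tag{13}$$

This system is time-invariant and has the same state dimension. It equals $\Sigma_i$ when $a_i\le\delta$, and it is the zero operator when $a_i\ge\log(1/\delta)$. Write $\Sigma^{[a]}$ for the resulting network.

**Lemma 2.** If $g_{\mathcal N}(J(u)^a)\le(1+\varepsilon/2)\gamma$ for all $u$, then $\Sigma^{[a]}\in\Phi_{(1+\varepsilon)\gamma}$.

*Proof.* If $\zeta>0$, then $a_i<2\delta$, so $e^{-a_i}\ge1-2\delta$ and $\lambda=1$. Thus every node has $\lambda=1$ or $\zeta=0$. In either case, the Jacobian of (13) along $u_i$ has blocks

$$\lambda^{t-s}J_i(\zeta u_i)_{ts}. \tag{14}$$

In particular, its memory is at most $L$.

We have $|\lambda-e^{-a_i}|\le2\delta$, and so $|\lambda^k-e^{-ka_i}|\le2k\delta$. Every Jacobian of $\Sigma^{[a]}$ therefore lies within $2\delta L$ of $J(u')^a$, where $u'_i=\zeta_iu_i$. Finally,

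$$\frac1{1+(1+\varepsilon/2)\gamma}-\frac1{1+(1+\varepsilon)\gamma}\ge\frac{\varepsilon}{15\gamma}=2\delta L.$$

Lemma 1(a) and (b) complete the proof. ∎

The form of the interconnection in [1] matters here. Since $d$ enters every port, every tuple $u'$ of local inputs occurs in closed loop. Different nodes may therefore use different values of $\zeta$.

**Theorem 2 (Cutting and gluing).** *Assume (1)–(5), and let $G$ be arbitrary.*

*(a) For every $\Sigma\in\Phi_\gamma$ and every nonempty $S\subseteq\mathcal N$, some network in $\Phi_{(1+\varepsilon)\gamma}$ equals $\Sigma$ on $S$ and is zero at all nodes at distance at least $W$ from $S$.*

*(b) Let $\Sigma^1,\dots,\Sigma^n\in\Phi_\gamma$, and let $S_1,\dots,S_n$ be nonempty sets of nodes at mutual distance at least $2W$. Then some network in $\Phi_{(1+\varepsilon)\gamma}$ equals $\Sigma^l$ on $S_l$ for every $l$.*

*Proof.* (a) The rates $a_i=\delta e^{\kappa\operatorname{dist}(i,S)}$ satisfy (8). Lemma 1(a), Theorem 1 and Lemma 2 give $\Sigma^{[a]}\in\Phi_{(1+\varepsilon)\gamma}$. On $S$ we have $a_i=\delta$. At distance at least $W$ we have $a_i\ge1/\delta\ge\log(1/\delta)$.

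(b) Apply (a) to each pair $(\Sigma^l,S_l)$. The resulting networks are supported on the sets $U_l=\{i:\operatorname{dist}(i,S_l)<W\}$. These sets are disjoint, and no edge joins two of them. Use the $l$th network on $U_l$ and zero elsewhere. The outputs on $U_l$ then depend only on the inputs on $U_l$. Summing the squared gain inequalities proves the claim. ∎

**Remark 3.** Part (a) is a plug-and-play statement. To unplug a set $X$ of nodes, take $S=\{i:\operatorname{dist}(i,X)\ge W\}$, or use the zero network if this set is empty. Only nodes at distance less than $W$ from $X$ are changed. Each needs just its own model and its distance from $X$. The original network need not have any compositional certificate.

### C. The free parametrization

A *partition of radius $r$* is a finite family of functions $\phi_m:\mathcal N\to[0,\infty)$ with $\sum_m\phi_m^2=1$, each supported in some ball of radius $r$. Define

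$$\sigma_G(r)=\inf_{(\phi_m)}\ \max_{\{i,j\}\in\mathcal E}\ \frac12\sum_m\big(\phi_m(i)-\phi_m(j)\big)^2. \tag{15}$$

The quantity being maximized equals $1-\sum_m\phi_m(i)\phi_m(j)$, so $0\le\sigma_G(r)\le1$. Also, $\sigma_G(r)=0$ when $r\ge\operatorname{diam}G$.

**Lemma 3.** Suppose that $8\gamma^2\sigma_G(r)\le\varepsilon$, and that $J$ is admissible with $g_{B_r(c)}(J)\le\gamma$ for every $c$. Then $g_{\mathcal N}(J)\le(1+\varepsilon/2)\gamma$.

*Proof.* Take a partition for which the maximum in (15) is $\sigma$. Fix a horizon, and let $y=Jv$ and $d=v-My$. Write $[\phi_m,M]=\phi_mM-M\phi_m$. Applying (6) to each $\phi_mv$ and summing gives

$$\gamma^{-2}\|y\|^2\le\sum_m\big\|\phi_md+[\phi_m,M]y\big\|^2.$$

We have $\operatorname{abs}\big(\sum_m\phi_m[\phi_m,M]\big)\le\sigma\operatorname{abs}(M)$. Minkowski's inequality gives

$$\sum_m\|[\phi_m,M]y\|^2\le\sum_i\Big(\sum_j\sqrt{2\sigma}\,\|M_{ij}\|\,\|y_j\|\Big)^2\le2\sigma\|y\|^2.$$

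Hence

$$\gamma^{-2}\|y\|^2\le\|d\|^2+2\sigma\|d\|\|y\|+2\sigma\|y\|^2.$$

Let $\sigma\downarrow\sigma_G(r)$. If $\|y\|\le\|d\|$, there is nothing to prove. Otherwise we obtain $(1-\varepsilon/2)\|y\|^2\le\gamma^2\|d\|^2$. The claim follows from $(1-\varepsilon/2)^{-1/2}\le1+\varepsilon/2$. ∎

We can now define the map. Given any $\Sigma\in\mathcal S$, each node $c$ finds the least uniform damping that its ball requires:

$$\alpha_c=\min\big\{\alpha\ge0:\ g_{B_r(c)}(J(u)^\alpha)\le\gamma\ \text{ for all }u\big\}. \tag{16}$$

By Lemma 1(b) and (c), the set in (16) is a closed half-line. It contains $\log(2L)$. Indeed, at that rate $\|J(u)^\alpha\|\le1/2$, and Lemma 1(b) with $\tilde J=0$ bounds the gain by one.

These requirements are then spread with an exponential taper:

$$a_i=\max\Big\{\delta,\ \max_c\,2\alpha_c\,e^{-\frac\kappa2(\operatorname{dist}(i,c)-r)_+}\Big\},\qquad\Psi(\Sigma)=\Sigma^{[a]}. \tag{17}$$

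**Theorem 3 (Local free parametrization).** *Assume (1)–(5) and $8\gamma^2\sigma_G(r)\le\varepsilon$. The map (17) is continuous and has radius $2r+2W$. It sends every network in $\mathcal S$ into $\Phi_{(1+\varepsilon)\gamma}$, and it fixes every network in $\Phi_\gamma$.*

*Proof.* *Gain.* Fix a Jacobian $J$ and a center $c$. Put

$$b_i=\max\{a_i-\alpha_c,\ a_i/2\}>0.$$

By (17), $\log a_i$ changes by at most $\kappa/2$ along an edge. As a function of $\log a_i$, the number $\log b_i$ is 2-Lipschitz. So $b$ satisfies (8), and Theorem 1 applied to $J^{\alpha_c}$ gives

$$g_{B_r(c)}\big((J^{\alpha_c})^b\big)\le\gamma.$$

On $B_r(c)$ we have $a_i\ge2\alpha_c$, and hence $\alpha_c+b_i=a_i$. Therefore $g_{B_r(c)}(J^a)\le\gamma$ for every $c$. Lemmas 3 and 2 give $\Psi(\Sigma)\in\Phi_{(1+\varepsilon)\gamma}$.

*Fixed points.* If $\Sigma\in\Phi_\gamma$, then every $\alpha_c$ is zero. So every $a_i$ equals $\delta$, and $\Psi(\Sigma)=\Sigma$.

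*Radius.* If $\operatorname{dist}(i,c)\ge r+2W$, the corresponding term in (17) is at most $2\log(2L)\delta^2\le\delta$ and can be omitted. Each remaining $\alpha_c$ depends only on the sub-operators in $B_r(c)$.

*Continuity.* Let two networks be at distance $\omega\le1/(6\gamma)$. Uniform damping does not increase the distance between their Jacobians, by Lemma 1(c) with $M=0$. By Lemma 1(b), the second network has local gain at most $(1+6\gamma\omega)\gamma$ at the rate $\alpha_c$ of the first. Lemma 1(c) and symmetry give

$$|\alpha_c-\hat\alpha_c|\le6\gamma\omega.$$

Thus $a_i$, $\zeta_i$ and $\lambda_i$ are continuous. The output of (13) is obtained by integrating the Jacobian (14) along the segment from $0$ to $u_i$. On a finite horizon it is therefore jointly continuous in $\Sigma_i$, $\zeta_i$, $\lambda_i$ and $u_i$. Each closed-loop sample is a finite composition of such maps. ∎

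**Corollary 1 (Complete parametrization).** *Assume (1)–(4), and let $\gamma_M\ge2$, which can be arranged by the same rescaling. There is a continuous free parametrization $\mathcal S\times\mathbb R\to\mathcal S$ whose range is exactly the set of networks in $\mathcal S$ with gain strictly less than $\gamma_M$.*

*Proof.* For $z\in\mathbb R$, apply Theorem 3 with

$$r=\operatorname{diam}G,\qquad\varepsilon=\frac1{2(1+e^z)},\qquad\gamma=\frac{\gamma_M}{1+2\varepsilon}\ge1.$$

The result has gain at most $(1+\varepsilon)\gamma<\gamma_M$. Every network with gain below $\gamma_M$ is fixed for all large $z$. Finally, Lemma 1(c) shows that $\alpha_c$ is 1-Lipschitz in $\log\gamma$, so the map is jointly continuous. ∎

The test (16) ranges over all inputs and horizons. For finite-memory models it can be made finite.

**Proposition 1 (Finite test).** Let the sub-operators be

$$y_i(t)=\sum_{l=1}^q\xi_{il}F_l\big(u_i(t-1),\dots,u_i(t-n)\big),\qquad\sum_l|\xi_{il}|\le1,$$

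where each fixed $F_l$ defines an operator in $\mathcal S_L$ and inputs vanish at negative times. For every $\omega>0$ there are a horizon $T_0$ and a finite set $\mathcal U$ of local inputs with the following property. For all $G$, $M$, $S$, $\xi$ and scalar $\alpha\geq0$, the numbers

$$\hat g=\max_{u_i\in\mathcal U,\ i\in S}g_S^{T_0}(J(u)^\alpha),\qquad g=\sup_ug_S(J(u)^\alpha)$$

satisfy $\hat g\le g$ and $\frac1{1+g}\ge\frac1{1+\hat g}-\omega$.

*Proof.* Take an integer $H\ge4L/\omega$ and put $T_0=2H+2n$. Let $g_0=\sup_ug_S^{T_0}(J(u)^\alpha)$.

For $m\in\mathbb Z$, set $\eta_m(t)=\cos\big(\frac\pi2(t/H-m)\big)$ when $|t/H-m|\le1$, and zero otherwise. The curve $t\mapsto(\eta_m(t))_m$ lies on the unit sphere and has speed $\pi/(2H)$. For $J=J(u)^\alpha$, summing over diagonals therefore gives

$$\Big(\sum_m\|[\eta_m,J]v\|^2\Big)^{1/2}\le\frac{\pi L}{2H}\|v\|\le\frac\omega2\|v\|.$$

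Each $\eta_mv$ is supported in a time window of length at most $2H$. Its response involves only that window, extended by $n$ steps on either side. By time invariance, $\eta_mv$ satisfies (6) with constant $g_0$ at every horizon. Since $\eta_m$ commutes with $M$, summing squares gives

$$\|Jv\|\le g_0\|v-MJv\|+(1+g_0)\tfrac\omega2\|v\|.$$

As in (7), this yields $\frac1{1+g}\ge\frac1{1+g_0}-\frac\omega2$.

On the horizon $T_0$, the tuples of Jacobians of $F_1,\dots,F_q$ form a bounded subset of a finite-dimensional space. Choose $\mathcal U$ to give an $\omega/2$-net of this set, in the maximum of the $q$ operator norms. Lemma 1(b) finishes the proof. ∎

To use this, take $\omega=\varepsilon/(6\gamma)$, so that $\hat g\le\gamma$ implies $g\le(1+\varepsilon)\gamma$. Use the test $\hat g\le\gamma$ in (16). In (5) and in the hypothesis of Theorem 3, replace $\gamma$ by $(1+\varepsilon)\gamma$. The same proof gives a map that fixes the models in $\Phi_\gamma$ and has range in $\Phi_{(1+\varepsilon)^2\gamma}$.

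Each $\alpha_c$ is now the threshold of finitely many semidefiniteness tests that are monotone in one scalar. For bounded degree and fixed $r$, their number and size per node do not depend on $N$. The substitution $\xi_i\mapsto\xi_i/\max\{1,\sum_l|\xi_{il}|\}$ removes the constraint on the coefficients.

**Algorithm 1: Training with a guaranteed network gain**

> Choose $\varepsilon$ and $r$ with $8\gamma^2\sigma_G(r)\le\varepsilon\le 1$, and initialize $\xi_i\in\mathbb R^{q_i}$. Then repeat:
>
> 1. Form the candidates $\Sigma_i=\psi_i(\xi_i)$.
> 2. Compute $\alpha_c$ from (16) and $a_i$ from (17).
> 3. Simulate $\Sigma^{[a]}$ and evaluate the training loss.
> 4. Update $\xi$ by any unconstrained method.

**Remark 4.** Every simulated network has gain at most $(1+\varepsilon)\gamma$. We make no claim about convergence or practical speed. The constants are large, and the local tests can be expensive. Near a failed test, (13) also weakens or removes the nonlinearity. For the one-step models of Remark 2 this is unnecessary, since (14) remains valid with $\zeta=1$ for every $\lambda$.

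### D. The optimal radius

Let $R_G(\varepsilon)$ be the least $R$ such that, for all port dimensions and every $M$ on $G$ satisfying (4), there is a direct parametrization with radius $R$ and loss $\varepsilon$. The parametrization may depend on all of $G$ and $M$, and need not be continuous. Put

$$\rho_G(x)=\min\{r\ge1:\sigma_G(r)\le x\}.$$

**Lemma 4.** Let $0<\sigma<\sigma_G(r)$. There is a symmetric, entrywise nonnegative matrix $A$, supported on the edges of $G$, with $\|A\|=1$ and whose principal submatrix on every ball of radius $r$ has norm at most $1-\sigma$.

*Proof.* Let $\mathcal K$ be the convex cone generated by the matrices $\phi\phi^\top$, where $\phi\ge0$ is supported in a ball of radius $r$. Let $\mathcal O$ be the open convex set of symmetric matrices with $K_{ii}<1$ for all $i$ and $K_{ij}>1-\sigma$ on all edges.

These sets are disjoint. Otherwise, adding functions supported on single nodes would produce a partition that contradicts $\sigma<\sigma_G(r)$.

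Hence some nonzero linear functional is nonpositive on $\mathcal K$ and nonnegative on $\mathcal O$. The latter condition forces it to have the form

$$\sum_{i,j}w_{ij}K_{ij}-\sum_i\mu_iK_{ii},\qquad\text{with}\quad(1-\sigma)\sum_{i,j}w_{ij}\ge\sum_i\mu_i.$$

Here $\mu\ge0$, and $w\ge0$ is symmetric and supported on the edges.

Suppose that $\mu_i=0$ and $j$ is a neighbor of $i$. Testing with $\phi(i)=t$, $\phi(j)=1$, zero elsewhere, and letting $t\to\infty$ gives $w_{ij}=0$. In particular, $\mu\ne0$.

Define $A^0_{ij}=w_{ij}/\sqrt{\mu_i\mu_j}$, with $0/0=0$. Then $z^\top A^0z\le|z|^2$ for every $z\ge0$ supported in a ball. Since $A^0$ is symmetric and nonnegative, its principal submatrices on balls have norm at most one. The vector $z_i=\sqrt{\mu_i}$ shows that $\|A^0\|\ge1/(1-\sigma)$. Take $A=A^0/\|A^0\|$. ∎

**Theorem 4 (Optimal radius of direct parametrizations).** *Under (1)–(5), for every graph $G$,*

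$$\rho_G\Big(\frac\varepsilon\gamma\Big)\ \le\ R_G(\varepsilon)\ \le\ 2\rho_G\Big(\frac\varepsilon{8\gamma^2}\Big)+2W.$$

*Proof.* The upper bound is Theorem 3. For the lower bound, let $R=R_G(\varepsilon)$ and suppose that $\sigma_G(R)>\varepsilon/\gamma$. Choose $\sigma$ with $\varepsilon/(1+\varepsilon)<\gamma\sigma<\varepsilon$. Let $M=A$ be given by Lemma 4 for radius $R$. Consider the scalar network

$$\Sigma_i:\quad y_i(t+1)=ku_i(t),\qquad k=\frac1{1-\sigma+1/\gamma}<1.$$

Keep the sub-operators in $B_R(i)$ and replace all others by zero. The result has gain at most $k/(1-k(1-\sigma))=\gamma$, so a direct parametrization $\Psi$ fixes it. Since $\Psi$ has radius $R$, it follows that $\Psi(\Sigma)_i=\Sigma_i$.

This holds for every $i$, so $\Psi(\Sigma)=\Sigma$. But $A$ has the eigenvalue one, and the gain of $\Sigma$ is

$$\frac k{1-k}=\frac\gamma{1-\gamma\sigma}>(1+\varepsilon)\gamma.$$

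This is a contradiction. ∎

**Corollary 2.** *Fix $\gamma$ and $L$.*

*(a) On every graph, $2R_G(\varepsilon)+1\ge\min\{\operatorname{diam}G,\sqrt{\gamma/\varepsilon}\}$ and $R_G(\varepsilon)=O(\varepsilon^{-1/2}\log N)$.*

*(b) On graphs that exclude a fixed minor, including trees and planar graphs, $R_G(\varepsilon)=O(\varepsilon^{-1/2})$ independently of $N$.*

*(c) On a 3-regular graph with $\varepsilon\le1/20$, the number $2R_G(\varepsilon)+1$ is at least the girth.*

*Proof.* View a partition as a map from nodes to unit vectors $\phi(i)=(\phi_m(i))_m$. We construct partitions by normalizing nonnegative vectors $F(i)$, using

$$\Big|\frac{F(i)}{|F(i)|}-\frac{F(j)}{|F(j)|}\Big|\le\frac{|F(i)-F(j)|}{\min\{|F(i)|,|F(j)|\}}.$$

(a) Nodes at distance $2r+1$ share no ball of radius $r$, so their vectors are orthogonal. The triangle inequality along a shortest path gives $\sigma_G(r)\ge(2r+1)^{-2}$ whenever $\operatorname{diam}G>2r$.

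For the upper bound, let $\mu=\log(2N)/r\le1$ and

$$F_c(i)=\Big(e^{-\mu\operatorname{dist}(i,c)}-\frac1{2N}\Big)_+.$$

Then $F_c$ is supported in $B_r(c)$, and $|F(i)|\ge1/2$. For neighbors $i,j$ and $m=\min\{|F(i)|,|F(j)|\}$,

$$|F(i)-F(j)|\le(e^\mu-1)\Big(m+\frac1{2\sqrt N}\Big)\le4\mu m.$$

Thus $\sigma_G(r)\le8\mu^2$. This is trivially true for $\mu>1$ as well.

(b) We use the padded decomposition theorem [16], [17]. For each excluded minor there is $\beta>0$ with the following property. For every $r$, the nodes can be randomly split into disjoint sets of diameter at most $r$ in the metric of $G$, so that each node has probability at least $1/2$ of being at distance at least $\beta r$ from the complement of its set.

For each splitting $\mathcal P$ and each $U\in\mathcal P$, put

$$F_{\mathcal P,U}(i)=\sqrt{\Pr(\mathcal P)}\,\min\{\operatorname{dist}(i,\mathcal N\setminus U),\ \beta r\}.$$

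Then $|F(i)|\ge\beta r/\sqrt2$, and $|F(i)-F(j)|\le\sqrt2$ on edges. Hence $\sigma_G(r)\le2/(\beta r)^2$.

(c) If the girth exceeds $2r+1$, every ball of radius $r$ induces a tree of maximum degree at most three. Its adjacency matrix has norm at most $2\sqrt2$. Summing the adjacency quadratic form over a partition gives $3N(1-\sigma_G(r))\le2\sqrt2N$. So $\sigma_G(r)>1/20$.

All three claims now follow from Theorem 4 and $W=O(1+\log(1/\varepsilon))$. ∎

In particular, a family of graphs admits a size-independent radius for every $\varepsilon$ exactly when $\sup_G\sigma_G(r)\to0$ as $r\to\infty$. For bounded degree, this is the uniform form of property A [14]. Theorem 2 needs no such condition. Thus the geometry of the graph limits the local detection of excessive gain, while the width of the taper is the same on every graph.

## V. Examples

The first example shows that the width in Theorem 2 has the right order in $\varepsilon$, even if arbitrary sub-operators from $\mathcal S_L$ may be used in the buffer.

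Take cells $l=0,\dots,n$, each with two scalar nodes. Join nodes in the same cell or in consecutive cells. Let $e_l^\pm$ be the vectors $(1,\pm1)/\sqrt2$ supported on cell $l$. For $0\le l<n$, define the orthonormal vectors

$$p_l=\frac{e_l^+-e_{l+1}^-}{\sqrt2},\qquad q_l=\frac{e_l^++e_{l+1}^-}{\sqrt2},\qquad\text{and put}\quad M=\frac12\sum_lq_lp_l^\top.$$

The absolute row and column sums of $M$ are at most one. Also, $\|M\|=1/2$ and $M^2=0$.

Let $\Sigma^\star$ be the network $y_i(t+1)=\sqrt2u_i(t)$, and let $L\ge\sqrt2$. On the span of $p_l$ and $q_l$, its transfer matrix in the delay variable $z$ is

$$\sqrt2\,z\begin{bmatrix}1&0\\ z/\sqrt2&1\end{bmatrix},$$

which has norm $2$ for $|z|=1$. On the remaining directions the gain is $\sqrt2$. Thus $\Sigma^\star$ and the zero network both belong to $\Phi_2$.

**Proposition 2 (The logarithm is necessary).** Let $\varepsilon\ge0$. If a network in $\Phi_{2(1+\varepsilon)}$ equals $\Sigma^\star$ on cell $0$ and is zero on cell $n$, then $34^nL^2\varepsilon>1$.

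*Proof.* Let $K=\operatorname{diag}(k_i)$ contain the steady-state gains of the sub-operators linearized at the origin. Then $|k_i|\le L$. Apply Lemma 1(a) to a constant signal $v$ and let the horizon grow. This gives $|Kv|\le2(1+\varepsilon)|v-MKv|$.

Take $v=p_l+\sqrt2q_l$, and put $F(y)=|v-My|^2-\frac14|y|^2$. Then

$$F(Kv)\ge-\frac\varepsilon2|Kv|^2\ge-\frac32L^2\varepsilon.$$

The function $F$ is concave because $\|M\|=1/2$. At $y=\sqrt2v$, it vanishes and has gradient $-(\sqrt2p_l+q_l)$.

Let $m_l$ be the mean of $\sqrt2-k_i$ over cell $l$, and let $c=3+2\sqrt2$. Concavity gives

$$F(Kv)\le\big\langle\sqrt2p_l+q_l,\ (\sqrt2I-K)v\big\rangle=\tfrac12\big(c\,m_l-c^{-1}m_{l+1}\big).$$

Hence $m_{l+1}\le c^2m_l+3cL^2\varepsilon$. Since $m_0=0$ and $m_n=\sqrt2$,

$$\sqrt2\le\frac{3c}{c^2-1}\,c^{2n}L^2\varepsilon\le34^nL^2\varepsilon.\qquad∎$$

**Remark 5.** Unlike Theorem 4, this bound also applies to parametrizations that are not direct. Suppose that the nodes hold independent parameters from arbitrary sets, and that each sub-operator depends only on the parameters within distance $R$. Suppose also that the range lies between $\Phi_2$ and $\Phi_{2(1+\varepsilon)}$.

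For $n=2R+1$, use parameters of $\Sigma^\star$ on the first half of the cells and parameters of the zero network on the second half. Proposition 2 gives $34^{2R+1}L^2\varepsilon>1$. So some loss is unavoidable for any size-independent radius.

The second example shows what changes when algebraic loops are allowed. Take a cycle of $N$ scalar nodes with $u_i=y_{i-1}+d_i$ and $y_0=y_N$. The static network $y_i=2u_i$ is well posed and has gain at most $2$, because $|d|\ge2|u|-|u|=|u|$ at every time.

**Proposition 3 (Feedthrough can prevent gluing).** Any well-posed network on this cycle that equals $y_i=2u_i$ on nodes $1,\dots,n$ and is zero at some node $j>n$ has gain at least $2^n$.

*Proof.* The zero node cuts the cycle, so $y_N$ does not depend on $d_1$. A change $\Delta$ in $d_1$ therefore changes $y_n$ by $2^n\Delta$. ∎

This bound holds however wide the buffer is and whatever it contains.

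## VI. Conclusions

For smooth, strictly causal sub-operators with bounded memory and coupling, the set of networks with a given incremental gain is close to a product set. Regions separated by a logarithmic buffer can be chosen independently, at a small loss, on any graph. The tapered damping behind this fact yields local free parametrizations that reach networks no local-gain certificate accepts, and a global one that reaches every network below the bound.

Three questions remain open here. The first is whether gluing survives for nonlinear networks when the exogenous input enters only some of the ports. The second is which algebraic loops are compatible with it. The third is whether a bounded number of auxiliary parameters per node can reduce the radius below that of Theorem 4.

## References

[1] L. Massai, D. Saccani, L. Furieri and G. Ferrari-Trecate, "Unconstrained learning of networked nonlinear systems via free parametrization of stable interconnected operators," arXiv:2311.13967, 2023.

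[2] M. Arcak, C. Meissen and A. Packard, *Networks of Dissipative Systems*. Springer, 2016.

[3] M. Revay, R. Wang and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," arXiv:2104.05942.

[4] D. Saccani, L. Massai, L. Furieri and G. Ferrari-Trecate, "Optimal distributed control with stability guarantees by training a network of neural closed-loop maps," arXiv:2404.02820, 2024.

[5] D. Saccani, L. Massai and G. Ferrari-Trecate, "Distributed performance boosting through neural control for plug-and-play networks," arXiv:2610.23292, 2026.

[6] X. Peng and F. Liu, "Information-induced conservatism frontier of distributed stability certificates," arXiv:2610.29757, 2026.

[7] C. Langbort and R. D'Andrea, "Distributed control of spatially reversible interconnected systems with boundary conditions," *SIAM J. Control Optim.*, vol. 44, 2005.

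[8] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[9] M. Israeli and S. A. Orszag, "Approximation of radiation boundary conditions," *J. Comput. Phys.*, vol. 41, 1981.

[10] J. Milnor, *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[11] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*. Springer, 1987.

[12] M. Lindner and M. Seidel, "An affirmative answer to a core issue on limit operators," arXiv:1401.1300, 2014.

[13] P. Hege, M. Moscolari and S. Teufel, "Computing the spectrum and pseudospectrum of infinite-volume operators from local patches," arXiv:2403.19055, 2024.

[14] H. Sako, "Property A and the operator norm localization property for discrete metric spaces," *J. Reine Angew. Math.*, vol. 690, pp. 207–216, 2014.

[15] G. Elek, "Planarity can be verified by an approximate proof labeling scheme in constant-time," *J. Combin. Theory Ser. A*, vol. 191, 2022.

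[16] P. Klein, S. A. Plotkin and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *Proc. STOC*, 1993.

[17] J. Fakcharoenphol and K. Talwar, "An improved decomposition theorem for graphs excluding a fixed minor," in *Proc. APPROX-RANDOM*, 2003.
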